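# A recovery threshold for binary projections of block edge exchangeable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction data are often reduced to a binary graph before communities are estimated, with two individuals joined if they interacted at least $r$ times. We determine the cost of this reduction in the two-block vertex components model (B-VCM) with power-law parameter $\alpha$. From $m$ interactions with their multiplicities, communities can be recovered at contrast $m^{-1/2+o(1)}$. From the binary graph, contrast of order $m^{-\alpha/4}$ is needed, even for the hubs. When the blocks have comparable numbers of vertices, we prove a sharp Kesten–Stigum threshold at this scale for recovery in the core of the graph. A spectral algorithm attains it without knowing the vertex propensities. The threshold constant is explicit, and for $r=1$ it is $\alpha\Gamma(2-\alpha/2)\zeta(2-\alpha/2)$. It diverges with $r$, so deleting weak ties can make unrecoverable communities recoverable.

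***Keywords:*** Edge Exchangeable Model, Community Detection, Binary Projection, Kesten–Stigum Threshold, Power-law Degree Distribution

## 1 Introduction

Communication platforms record who interacted with whom and how often. Many community detection methods accept only a simple graph, so the analyst chooses a cutoff and replaces each count by zero or one. In a power-law network this step is drastic. The most active users become a clique, and their counts, which carry most of the data, disappear.

Zhang and Dempsey [1] introduced the B-VCM as a model of interaction processes with latent communities. They found empirically that it gave more stable communities than standard methods applied to a binary projection. This leaves open whether the loss is due to those methods or to the projection. We ask how strong the communities must be for *any* method to find them after projection, and how the answer depends on the cutoff.

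### 1.1 Relevant Prior Work

Edge exchangeable models were developed in [2, 3], and Janson [4] studied the simple graphs obtained by merging their parallel edges. The recovery theorem in [1] uses multiplicities, a fixed contrast and an informative initial labeling. We know of no earlier recovery threshold for the projected graph.

The Kesten–Stigum threshold for the stochastic block model was predicted in [5] and proved for two symmetric blocks in [6, 7]. Its degree-corrected version [8] involves the second moment of the vertex weights. In the B-VCM the limiting degree distribution has infinite mean, so that criterion does not apply.

The closest results concern spiked matrices with inhomogeneous noise. Information limits appear in [9, 10], the second of which covers dense degree-corrected block models. An optimal spectral method for block profiles was proposed in [11] and analyzed in [12], and [13] gives lower bounds for more general profiles. Our algorithm uses the diagonal correction of [11, 12]. In those works the noise profile is given. Here it is determined by latent propensities, it spans polynomially many scales, and the labels are dependent given the propensities.

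Our lower bounds use the pinning lemma [14], the cavity method [15] and the second moment method [16]. The balance condition $p(1-p)\ge 1/6$ that appears below is known from the homogeneous asymmetric block model [17].

### 1.2 Outline and main contributions

1. Theorem 2.2 gives the recovery threshold for every fixed cutoff, and shows that high degree does not remove it.
2. Corollary 2.4 shows that raising the cutoff eventually lowers the threshold by an arbitrarily large factor.
3. Proposition 2.5 shows that the threshold is absent at this scale when multiplicities are kept.
4. Section 3 gives a polynomial-time algorithm that attains the threshold.

Section 4 discusses what remains open. All proofs are in the appendix.

## 2 Binary Projections of the B-VCM

### 2.1 Motivating Example

The TalkLife case study in [1, Sections 5.3 and A.14] projects a peer support network with cutoffs $1$ and $2$. The second graph keeps about 13% of the edges of the first, and for that reason larger cutoffs were not tried. Our results show that the number of retained edges can be a misleading guide to the retained community information.

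### 2.2 Notations and Data

We use the symmetric two-block model of [1, Theorem 2.12], in the propensity form of their equation (5). Fix $0<\alpha<1$ and $\theta>-\alpha$. Each vertex $i$ has a label $\sigma_i=\pm1$ and a propensity $f_i$. The propensities in the two blocks are independent $\mathrm{GEM}(\alpha,\theta)$ sequences. Given these, $m$ interactions are drawn independently with
$$P(E=(i,j))=\tfrac14 f_if_j(1+\varepsilon\sigma_i\sigma_j).$$
The *contrast* $\varepsilon=\varepsilon_m>0$ is the within-block propensity minus the between-block propensity.

The *projection* $G_{m,r}$ joins distinct vertices that interacted at least $r$ times, counting both directions. Its adjacency matrix is $A$. An estimator sees only this graph, with isolated vertices removed and the others given random names.

The limits $\ell_\pm=\lim_{t\downarrow0}t^\alpha\#\{i:\sigma_i=\pm1,\ f_i\ge t\}$ exist and are positive almost surely [18]. We condition on them throughout and put
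$$p=\frac{\ell_+}{\ell_++\ell_-},\qquad v=4p(1-p),\qquad n=(\ell_++\ell_-)(m/2)^{\alpha/2}.$$
Thus $p$ is the limiting fraction of observed vertices in the first block. It is random, although the model is symmetric.

Let $V_N$ be the $N$ vertices of largest propensity. The vertices of ranks $i$ and $j$ interact about $(n^2/ij)^{1/\alpha}$ times, so their edge is informative only when $ij$ is of order $n^2$. We call $V_N$ with $N\asymp n$ the *core*.

**Definition 2.1** (Recovery). An estimator returns a vector of vertex scores $\hat y$ with $\|\hat y\|_2\le1$. Its overlap is
$$\mathrm{Ov}_N=N^{-1/2}\Big|\sum_{i\in V_N}\big(\sigma_i-(2p-1)\big)\hat y_i\Big|.$$
It *recovers* $V_N$ if $\lim_{t\downarrow0}\liminf_mP(\mathrm{Ov}_N>t)=1$. We call $V_N$ *unrecoverable* if $\mathrm{Ov}_N\to0$ in probability for every estimator, even one that knows all parameters and $\ell_\pm$.

For a fixed cutoff $r$, define
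$$F(x)=P(\mathrm{Poisson}(x)\ge r),\qquad \omega(x)=\frac{xF'(x)}{F(x)(1-F(x))},\qquad I(x)=xF'(x)\,\omega(x).$$
Here $I(x)$ is the Fisher information about $\log x$ in one thresholded count. The threshold constant is
$$J_r=\alpha\int_0^\infty I(x)x^{-1-\alpha/2}\,dx=\int_0^\infty I(s^{-1/\alpha})s^{-1/2}\,ds .$$

### 2.3 Statistical Properties

**Theorem 2.2** (Recovery threshold). *Fix $r\ge1$. Suppose $\varepsilon^2n\to\kappa<\infty$, and put $\Lambda=\kappa J_r$.*

*(a) If $v^2\Lambda>1$, then Algorithm 1, run with any margin $0<\gamma\le v^2\Lambda-1$, recovers $V_N$ for some $N\asymp n$.*

*(b) If $\max(v,2/3)^2\Lambda<1$, then $V_N$ is unrecoverable whenever $\liminf N/n>0$.*

*(c) If $4\max(p,1-p)^2\Lambda<1$, then $V_N$ is unrecoverable whenever $N/\log m\to\infty$.*

The proof is in Sections A.1–A.4. Parts (a) and (b) match when $v\ge2/3$. For $r=1$ we have $I(x)=x^2/(e^x-1)$, which gives the following.

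**Corollary 2.3.** *If $2-\sqrt3\le\ell_+/\ell_-\le2+\sqrt3$, the information-theoretic and polynomial-time thresholds for recovery in the core both equal*
$$\varepsilon_c=\frac{(m/2)^{-\alpha/4}}{v\sqrt{(\ell_++\ell_-)J_r}} .$$
*For the usual projection, $J_1=\alpha\,\Gamma(2-\alpha/2)\,\zeta(2-\alpha/2)$.*

In the simulation setting $\alpha=1/2$, $\theta=5$ of [1], the ratio $(\ell_+/\ell_-)^2$ has an $F_{11,11}$ distribution. The balance condition then holds with probability above $0.999$.

**Corollary 2.4** (Choice of cutoff). *With $\phi$ and $\Phi$ the standard normal density and distribution function,*
$$\liminf_{r\to\infty}\frac{J_r}{r^{(1-\alpha)/2}}\ge\alpha\int_{\mathbb R}\frac{\phi^2}{\Phi(1-\Phi)}>0 .$$
*Hence, if $0<\kappa<1/(4J_1)$, every $V_N$ with $N\gg\log m$ is unrecoverable from $G_{m,1}$, yet the core is recoverable from its subgraph $G_{m,r}$ for every sufficiently large fixed $r$.*

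There is no conflict with data processing, since $G_{m,r}$ is not a function of $G_{m,1}$. The gain occurs even though a core vertex keeps only a fraction $\Gamma(r-\alpha)/(\Gamma(r)\Gamma(1-\alpha))$ of its edges (Section A.2, Step 1).

**Proposition 2.5** (Keeping the counts). *Let $\gamma>0$ and $m^{-1/2+\gamma}\le\varepsilon\le1/2$. From the interaction counts, with probability tending to one, all vertices in at least $\varepsilon^{-2}m^\gamma$ interactions can be labeled correctly up to a global sign.*

Core vertices take part in at least order $\sqrt m$ interactions. So at contrasts just below $\varepsilon_c$, the counts determine every label in the core, while the projection does no better than chance.

## 3 Inference

The propensities are unknown, and errors in estimating them perturb the mean of $A$ at least as much as the communities do. We therefore restrict attention to vectors that sum to zero over groups of vertices of similar degree, which removes the mean without estimating it.

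Let $J^{(\delta)}$ be the norm of the integral operator with kernel $I((st)^{-1/\alpha})$ on $L^2[\delta,1/\delta]$. The test function $s^{-1/2}$ shows that $\liminf_{\delta\downarrow0}J^{(\delta)}\ge J_r$. Given a margin $\gamma>0$, we may therefore fix $\delta$ and $g$ with
$$\frac{\sqrt{J_r/(1+\gamma)}}{J^{(\delta)}}<g<\frac1{\sqrt{J^{(\delta)}}}. \tag{1}$$
Put $c_r=\Gamma(r-\alpha)/\Gamma(r)$.

**Algorithm 1** (inputs $G_{m,r},m,r,\alpha,\gamma$).

1. Let $\hat k_i$ be the rank of vertex $i$ by decreasing degree. Let $k_*$ be the largest $k$ such that $k$ vertices have degree at least $k$. Set $\hat n=k_*/\sqrt{c_r}$ and $\hat u_i=(\hat n/\hat k_i)^{1/\alpha}$.
2. Divide the ranks into consecutive bins of size $w=\lfloor m^{\alpha/3}\rfloor$. Let $\hat W$ consist of the vertices whose bins lie in $[\delta\hat n,\hat n/\delta]$.
3. On $\hat W$, form the matrix
$$\hat H_{ii}=\frac1g+\frac g{\hat n}\sum_{j\in\hat W}I(\hat u_i\hat u_j),\qquad \hat H_{ij}=-\frac{\omega(\hat u_i\hat u_j)}{\sqrt{\hat n}}A_{ij}\quad(i\ne j).$$
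4. Let $\mathcal E$ be the space of vectors on $\hat W$ that sum to zero on each bin. Find a unit vector $\hat z\in\mathcal E$ minimizing $z^\top\hat Hz$.
5. Draw $U$ uniformly from $[1,2]$. Return $\hat y_i=I(U\hat u_i)\hat z_i/\|I\|_\infty$ on $\hat W$, and zero elsewhere.

The last step prevents cancellation between degree ranges in which $\hat z$ might follow the labels with opposite signs.

## 4 Discussion

Projection saturates the pairs that interact most. What remains is a problem on about $m^{\alpha/2}$ core vertices with a sharp threshold, whose dependence on the cutoff is a single integral.

Our bounds leave constant-factor gaps in two cases: for the core when $v<2/3$, and for $\log m\ll N\ll n$. We do not treat $N=O(\log m)$. Growing cutoffs, unequal power-law parameters and more than two blocks are also open.

## A Appendix

### A.1 Preliminary reductions

Throughout Sections A.1–A.4, $\varepsilon=O(n^{-1/2})$. We write TV for total variation distance and $\circ$ for the entrywise product.

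**Poissonization.** We may replace $m$ by a Poisson number of interactions with mean $m$. Indeed, fix the propensities and $k$. In both models $V_k$ is a clique with probability tending to one. The number of interactions not inside $V_k$ is $\mathrm{Bin}(m,\rho_k)$ in one model and $\mathrm{Poisson}(m\rho_k)$ in the other. These laws are within $\rho_k$ in TV, and $\rho_k\to0$ as $k\to\infty$, uniformly in $m$. From now on, edges are conditionally independent.

The next lemma is a form of the size-biased sampling formula of [19].

**Lemma A.1.** *Given $\ell_\pm$, each block consists of "ordinary" propensities, with sum $T_\pm$, and one "special" propensity $1-T_\pm$. The ordinary propensities have density*
$$D\propto\prod_\pm(1-T_\pm)^{-\alpha}1\{T_\pm<1\}$$
*with respect to the law $P^\circ$ of two independent Poisson processes with intensities $\ell_\pm\alpha y^{-1-\alpha}dy$.*

*Proof.* A block is obtained by normalizing a Poisson process of intensity $\alpha y^{-1-\alpha}dy$, tilted by the power $-\theta$ of its sum [18]. Remove a size-biased point $y$, and let $T$ be the sum of the remaining process $\Pi$. By Mecke's formula, the law of $(y,\Pi)$ is proportional to $y^{-\alpha}(y+T)^{-\theta-1}dy\,P(d\Pi)$.

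Now $\ell=(y+T)^{-\alpha}$. In this variable the law is proportional to $\ell^{\theta/\alpha}(1-\ell^{1/\alpha}T)^{-\alpha}d\ell\,P(d\Pi)$ on $\{\ell^{1/\alpha}T<1\}$. The ordinary propensities are $\ell^{1/\alpha}\Pi$. ∎

**Effective weights.** Part of the block effect can be absorbed into the propensities. For $p'$ near $p$, let $\xi_+=\sqrt{(1-p')/p'}$ and $\xi_-=-1/\xi_+$. By the implicit function theorem, the equation
$$\frac{(1+\eta\xi_+^2)(1+\eta\xi_-^2)}{(1-\eta)^2}=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2$$
has a smooth solution $\eta=4p'(1-p')\varepsilon+O(\varepsilon^2)$. With $h_\pm^2=(1+\varepsilon)/(1+\eta\xi_\pm^2)$, we get
$$1+\varepsilon\sigma\sigma'=h_\sigma h_{\sigma'}(1+\eta\xi_\sigma\xi_{\sigma'}).$$
A second use of the theorem gives $p'=p+O(\varepsilon)$ such that $p'=\ell_+h_+^\alpha/(\ell_+h_+^\alpha+\ell_-h_-^\alpha)$.

Put $\xi_i=\xi_{\sigma_i}$ and $u_i=h_{\sigma_i}f_i\sqrt{m/2}$. The edge probabilities are then
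$$F\big(u_iu_j(1+\eta\xi_i\xi_j)\big),\qquad \eta^2n\to v^2\kappa .$$
Number the ordinary vertices by decreasing weight, and write $\mathbf u=(u_1,u_2,\dots)$. Under $P^\circ$, their labels $\xi_i$ are i.i.d. with mean zero and variance one, and are independent of $\mathbf u$.

The law of the iterated logarithm for Poisson processes gives, for all $y>0$,
$$\#\{i:\sigma_i=\pm1,\ u_i\ge y\}=p_\pm ny^{-\alpha}(1+O(\varepsilon))+O\big((ny^{-\alpha})^{0.51}\big), \tag{2}$$
where $p_+=p$ and $p_-=1-p$. Consequently, for all $j\ge1$ and $u>0$,
$$u_j\asymp(n/j)^{1/\alpha},\qquad u_j=(n/j)^{1/\alpha}\big(1+O(j^{-0.49}+\varepsilon)\big),\qquad \sum_j\min(1,uu_j)\le Cnu^\alpha. \tag{3}$$
The constants here are random, almost surely finite, and independent of $m$.

For $N\to\infty$, the sets $V_N$ and $\{1,\dots,N\}$ differ in $o(N)$ vertices. By Cauchy–Schwarz, we may therefore replace $\mathrm{Ov}_N$ by $N^{-1/2}|\sum_{i\le N}\xi_i\hat y_i|$.

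**Edge estimates.** Let $\psi(x)=\min(x,1/x)$. Since $F'(x)=x^{r-1}e^{-x}/\Gamma(r)$, for $|t|,|t'|\le1/4$ and $k=1,2$ we have
$$\big|\partial_t^kF(x(1+t))\big|^2\le C\psi(x)\,F(x(1+t'))\big(1-F(x(1+t'))\big). \tag{4}$$
Also $I(x)+|xI'(x)|\le C\psi(x)$. By (4), multiplying a rate $x$ by $1+t$ moves the law of that edge by at most $Ct^2\psi(x)$ in squared Hellinger distance. Together with (3), this gives:

(S) Multiplying the weight of a special vertex by $1+O(m^{-1/2})$ changes the law of the graph by $o(1)$ in TV.

Indeed, the total squared Hellinger distance is $O(n^2/m)=O(m^{\alpha-1})$.

### A.2 Proof of Theorem 2.2(a)

We use the following case of [20, Theorem 2.1 and Corollary 2.3]. Let $Z$ be a symmetric $d\times d$ matrix with zero diagonal and independent centered entries of size $O(d^{-1/2})$ above it. Let $S$ be its matrix of variances, and let $a$ be a deterministic vector with bounded entries. For $\operatorname{Im}z>0$, the equation $1/M=z+a-SM$ has a unique vector solution with $\operatorname{Im}M<0$. The average of its entries is $\int(z-x)^{-1}\mu(dx)$ for a probability measure $\mu$.

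With probability $1-O(d^{-k})$ for every $k$, the spectrum of $X=Z-\operatorname{diag}(a)$ lies within $o(1)$ of $\operatorname{supp}\mu$. With the same probability, for deterministic unit vectors $y,y'$,
$$\big|y^\top\big((z-X)^{-1}-\operatorname{diag}M\big)y'\big|\le d^{-0.4},$$
uniformly over bounded $z$ at a fixed distance from $\operatorname{supp}\mu$.

**Lemma A.2.** *Suppose $g>0$ is fixed and $\limsup g^2\|S\|<1$. Let $a=1/g+gS\mathbf 1$ and $H=\operatorname{diag}(a)-Z$. With the probability above, $H\succeq c$ for a constant $c>0$, and $|y^\top H^{-1}y'-g\,y^\top y'|\le d^{-0.4}$.*

*Proof.* The vector $e=\sum_{k\ge0}(g^2S)^k\mathbf 1$ has entries in $[1,C]$, because $\|Sy\|_\infty\le Cd^{-1/2}\|y\|_2$. For $g'=g(\mathbf 1+te)$,
$$1/g'+Sg'=a-t/g+O(t^2).$$
Fix $t>0$ so small that this is at most $a-2c$ for some $c>0$, and $\|g'\|_\infty^2\|S\|<1$.

For $\operatorname{Re}z>-2c$, the map $M\mapsto1/(z+a-SM)$ preserves $\{|M|\le g'\}$ and is an $\ell^2$ contraction there. Its fixed point is analytic in $z$, real for real $z$, and has negative imaginary part when $\operatorname{Im}z>0$. Hence $\operatorname{supp}\mu\subset(-\infty,-2c]$. At $z=0$ the fixed point is $g\mathbf 1$. Apply the cited result and let $z\to0$. ∎

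Now fix propensities and labels satisfying (2). All statements below hold with probability tending to one.

**Step 1: the degree ranks.** Integrating (2) against $F'$ gives
$$\sum_jF(uu_j)=c_rnu^\alpha+O(n^{0.51})$$
for $u$ in compact subsets of $(0,\infty)$. By monotonicity of $F$, this remains true with the factors $1+\eta\xi_i\xi_j$ inserted. Chernoff bounds then give $\deg(i)=c_rn^2/i+O(n^{0.51})$, uniformly for $i/n$ in compact sets.

The one-sided bounds also keep vertices of much smaller or larger index out of this degree range. The union bound over large indices converges because $P(\deg(i)\ge k)\le(Cn^2/ik)^k$. Therefore, for $i\asymp n$,
$$\hat k_i=i+O(n^{0.51}),\qquad \hat n=n+O(n^{0.51}),\qquad \hat u_i=u_i+O(n^{-0.49}).$$

Define *true bins* of size $w\asymp n^{2/3}$ using $i$ in place of $\hat k_i$. Let $W^-$ and $W^+$ be the unions of the true bins in $[\delta n,n/\delta]$, respectively shortened and extended by three bins at each end. Then $W^-\subset\hat W\subset W^+$. By (2), on each of these bins $\xi_i$ averages to $o(1)$ and $\xi_i^2$ averages to $1+o(1)$.

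**Step 2: the quadratic form.** On $W^+$, put $Z_{ij}=n^{-1/2}\omega(u_iu_j)(A_{ij}-EA_{ij})$. Its variances are $S_{ij}=I(u_iu_j)/n+O(n^{-3/2})$ for $i\ne j$, so $\|S\|\to J^{(\delta)}$. By (1), Lemma A.2 applies on both $W^\pm$. Call the resulting matrices $H^\pm$.

Put $\beta=v\sqrt\kappa$ and $B_{ij}=\beta\xi_i\xi_jS_{ij}$. We claim that, uniformly over unit vectors $z\in\mathcal E$,
$$z^\top\hat Hz=z^\top(H^+-B)z+o(1). \tag{5}$$
The diagonals agree up to $o(1)$. Off the diagonal,
$$A_{ij}=F(u_iu_j)+\eta\xi_i\xi_j\,u_iu_jF'(u_iu_j)+(A_{ij}-EA_{ij})+O(1/n).$$
The second and fourth terms together contribute $-B+o(1)$ in operator norm.

For the first term, $\omega(\hat u_i\hat u_j)F(u_iu_j)$ is a smooth function of $(\hat u_i,u_i)$ and $(\hat u_j,u_j)$. Each pair varies by $O(n^{-1/3})$ within an estimated bin. On a product of two bins, this function is therefore a function of $i$, plus a function of $j$, plus $O(n^{-2/3})$. Since $z$ sums to zero on bins, the contribution is $O(n^{-1/6})$.

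For the third term, extend $\omega(xx')$ smoothly and periodically from a compact square, and expand it in a double Fourier series. The coefficients decay faster than any power, and each mode multiplies $A-EA$ on both sides by diagonal matrices. Replacing $\hat u$ by $u$ thus costs at most
$$C\max_i|\hat u_i-u_i|\;n^{-1/2}\|A-EA\|=o(1),$$
using the standard bound $\|A-EA\|=O(\sqrt n)$ on $W^+$. This proves (5).

**Step 3: a negative direction.** Let $\varphi$ be the continuous unit Perron eigenfunction with eigenvalue $J^{(\delta)}$. On $W^-$ put $\varphi_i=n^{-1/2}\varphi(i/n)$ and $y=(H^-)^{-1}(\xi\circ\varphi)$. Then $\|y\|=O(1)$. Lemma A.2 and the bin averages give
$$y^\top H^-y=(\xi\circ\varphi)^\top y=g+o(1),\qquad \big(S(\xi\circ y)\big)_i=gJ^{(\delta)}\varphi_i+o(n^{-1/2}),$$
uniformly in $i\in W^-$. The restriction of $H^+$ to $W^-$ is $H^-+o(1)$. Hence
$$y^\top(H^+-B)y\to g\big(1-\beta gJ^{(\delta)}\big)<0,$$
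where the inequality follows from (1) and $\beta^2J_r\ge1+\gamma$.

Next we show that $y$ is within $o(1)$ of $\mathcal E$. Apply Lemma A.2 to the $O(n^{1/3})$ normalized indicators of the true bins. The projection of $y$ on their span has squared norm $o(1)+O(n^{1/3-0.8})$. Each estimated bin differs from its true bin in $O(n^{0.51})$ vertices, and each vertex lies in at most two such differences. By Cauchy–Schwarz, passing to the estimated bins changes the norm of the projection by $O((n^{0.51}/w)^{1/2})=o(1)$.

Thus (5) gives $\hat z^\top\hat H\hat z<0$. Since $H^+\succeq c$, it also gives $\hat z^\top B\hat z\ge c/2$. It follows that $\|S(\xi\circ\hat z)\|\ge c'>0$.

**Step 4: the overlap.** Put $R(t)=n^{-1/2}\sum_jI(tu_j)\xi_j\hat z_j$. Step 3 shows that $|R|\ge c''>0$ somewhere in a fixed compact interval of $(0,\infty)$, which we may take to contain $[1,2]$. Moreover, $R$ is analytic and uniformly bounded on a fixed complex neighborhood of this interval.

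By Montel's theorem, the functions with these properties form a compact family that excludes zero. Each has finitely many zeros in $[1,2]$. So $P(|R(U)|\le t)\to0$ as $t\downarrow0$, uniformly over the family.

Finally, $n^{-1/2}\sum_i\xi_i\hat y_i=R(U)/\|I\|_\infty+o(1)$. Taking $N=\lceil2n/\delta\rceil$ completes the proof. ∎

### A.3 Proof of Theorem 2.2(b)

**Lemma A.3.** *Let $\xi$ be a standardized Bernoulli($p$) variable, and let $Y_s=s\xi+B_s$ for an independent Brownian motion $B$. Then*
$$Q(s):=E\big[E(\xi\mid Y_s)^2\big]\le c_*s,\qquad c_*=\max\big(1,\tfrac2{3v}\big)^2 .$$

*Proof.* The posterior mean $M_s$ is a martingale with $d\langle M\rangle_s=V_s^2\,ds$, where $V_s=(\xi_+-M_s)(M_s-\xi_-)$ is the posterior variance. So $Q'(s)=EV_s^2$ and $Q'(0)=1$. Since $(\xi_+-\xi_-)^2=4/v$, Itô's formula and Jensen's inequality give
$$Q''=E\big[V_s^2(4/v-6V_s)\big]\le Q'\big(4/v-6\sqrt{Q'}\big).$$
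Hence $Q'\le c_*$. ∎

**Pinning.** Let $\nu$ be the average of the uniform laws on $\{1,\dots,N\}$ and $\{1,\dots,\lceil n\log n\rceil\}$, and put $k=\lceil\sqrt n\rceil$. Choose a number uniformly from $\{0,\dots,k-1\}$, draw that many independent indices from $\nu$, and reveal their labels. Let $\mathcal D$ consist of these *pins*, the weights $\mathbf u$, and the graph with ordinary vertices named by their indices and the special vertices marked.

By the chain rule, the conditional mutual information of $\xi_j$ and $\xi_l$ given $\mathcal D$, averaged over $\nu\otimes\nu$, is at most $(\log2)/k$. Pinsker's inequality yields
$$\sum_{j,l}\nu_j\nu_l\,E\operatorname{Cov}(\xi_j,\xi_l\mid\mathcal D)^2\le Cn^{-1/2}. \tag{6}$$

Call the edge indicators between $i$ and the other ordinary vertices the *row* of $i$. Let $\mathcal D_i$ be $\mathcal D$ with this row and the value of any pin at $i$ deleted. The same argument proves (6) given $\mathcal D_i$, with the sum over $j,l\ne i$.

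Put $q_i=E[E(\xi_i\mid\mathcal D)^2]$ and $W_\delta=\{i:\delta n\le i\le n/\delta\}$, where now $\delta>0$ is arbitrary. We show that, uniformly on $W_\delta$,
$$q_i\le c_*\eta^2\sum_jI\big((n^2/ij)^{1/\alpha}\big)q_j+o(1). \tag{7}$$
The quantity $q_i$ is the maximum of $E[2\xi_i\chi-\chi^2]$ over uniformly bounded functions $\chi$ of $\mathcal D$. It is therefore Lipschitz in TV as a function of the law of $(\xi_i,\mathcal D)$. In particular, we may ignore the $O(n^{-1/2})$ probability that $i$ is pinned.

**Step 1: freeing one label.** We claim that, uniformly in $i\ge\delta n$, the label $\xi_i$ can be made independent of $(\xi_{-i},\mathcal D_i)$, with its $P^\circ$ law, at a cost $o(1)$ in TV.

Under $P^\circ$, let $\xi'$ be $\xi$ with its $i$th coordinate resampled. Let $\mathcal R_\xi$ be the law of the graph without the row of $i$, given $\mathbf u$ and $\xi$. By exchangeability of $\xi$ and $\xi'$, the cost is at most
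$$E^\circ|D(\xi)-D(\xi')|+E^\circ\big[D(\xi)\,\mathrm{TV}(\mathcal R_\xi,\mathcal R_{\xi'})\big].$$

Resampling changes $T_\pm$ by $O(m^{-1/2})$, so $D(\xi)-D(\xi')\to0$ in probability. Both variables have the same fixed integrable law, so the first term tends to zero. The second tends to zero by (S) and dominated convergence. The only other change is a factor $1+O(\eta)$ in the rates of the two edges from $i$ to the special vertices.

**Step 2: simplifying the row.** Fix $i\in W_\delta$ and $\rho<\delta$. For $j\notin W_\rho$, replace the rate of the edge $ij$ by $u_iu_j$. By (3) and (4), the squared Hellinger cost is at most $C_\delta(\rho+\rho^{1/\alpha-1})$.

For $j\in W_\rho\setminus\{i\}$, let $E_0$ refer to independent edges with means $F(u_iu_j)$. Put
$$z_j=\eta\,\omega(u_iu_j)\big(A_{ij}-F(u_iu_j)\big),\qquad k_j=E_0z_j^2=\eta^2I(u_iu_j).$$
On an event determined by $\mathbf u$ whose probability tends to one, $u_j=(n/j)^{1/\alpha}(1+o(1))$ throughout $W_\rho$. There $|z_j|=O(n^{-1/2})$ and $k_j=O(1/n)$. By Taylor's formula, we can give these edges the density $\prod_j(1+\xi_i\xi_jz_j)$ at a squared Hellinger cost $O(n\eta^4)$.

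**Step 3: replacing labels by their means.** Write $\langle\cdot\rangle$ for expectation given $\mathcal D_i$, and put $\mu_j=\langle\xi_j\rangle$. After Steps 1 and 2, the row given $\mathcal D_i$ and $\xi_i=a$ has density $L_a=\langle\prod_j(1+a\xi_jz_j)\rangle$.

Compare it with $\tilde L_a=\prod_j(1+a\mu_jz_j)$. For independent posterior draws $\xi,\xi'$,
$$E_0(L_a-\tilde L_a)^2=\big\langle e^{a^2\sum k_j\xi_j\xi_j'}\big\rangle-2\big\langle e^{a^2\sum k_j\xi_j\mu_j}\big\rangle+e^{a^2s}+O(1/n),\qquad s=\sum_jk_j\mu_j^2 .$$
The sums in the exponents are bounded and have posterior mean $s$. Their posterior variances are at most $Cn^{-2}\sum_{j,l\in W_\rho\setminus\{i\}}|\operatorname{Cov}(\xi_j,\xi_l\mid\mathcal D_i)|$. By (6) and Cauchy–Schwarz, this has expectation $o(1)$. We may thus replace $L_a$ by $\tilde L_a$.

**Step 4: the Gaussian limit.** In the resulting product model,
$$\log\tilde L_a=a\sum_j\mu_jz_j-a^2s/2+o_P(1).$$
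Given $\mathcal D_i$ and $\xi_i$, Lindeberg's theorem shows that $\sum_j\mu_jz_j$ is asymptotically $N(\xi_is,s)$. This is uniform because $s$ is bounded and $\max_j|z_j|\to0$. The posterior mean is a bounded continuous function of the log-likelihood ratio. So the value of $q_i$ in this model is $EQ(s)+o(1)$.

Now apply Lemma A.3 and the inequality $E\mu_j^2\le q_j$. Letting $m\to\infty$ and then $\rho\downarrow0$ proves (7).

**Step 5: contraction.** Put $\lambda=c_*v^2\Lambda<1$. By (7) and the boundedness of the $q_j$, on every $W_\delta$,
$$q_i\le C\min(1,n/i)+o(1)\le C(n/i)^{1/2}+o(1),$$
with $C$ independent of $\delta$. Moreover,
$$\int_0^\infty I\big((st)^{-1/\alpha}\big)t^{-1/2}dt=J_rs^{-1/2}.$$
Insert the bound on $q_j$ into (7) for $j\in W_\rho$, bound the remaining terms as in Step 2, and let $\rho\downarrow0$. By induction, $q_i\le C\lambda^l(n/i)^{1/2}+o(1)$ on every $W_\delta$, for every $l$. Hence $q_i\to0$ uniformly on $W_\delta$.

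For $i>n/\delta$, removing the labels from the entire row has squared Hellinger cost at most $C\eta^2nu_i^\alpha\le C'\delta$. With Step 1, this gives $\lim_{\delta\downarrow0}\limsup_m\sup_{i>n/\delta}q_i=0$.

Since $\liminf N/n>0$, we conclude that $\sum_{i\le N}q_i=o(N)$. Finally, for any estimator, (6) gives
$$E\Big(\sum_{i\le N}\xi_i\hat y_i\Big)^2\le\sum_{i\le N}q_i+E\big\|\operatorname{Cov}(\xi_1,\dots,\xi_N\mid\mathcal D)\big\|_F=o(N).\qquad∎$$

### A.4 Proof of Theorem 2.2(c)

**Step 1: independent labels.** Outside an event of arbitrarily small probability, $D$ and the constants in (3) are bounded, and the special weights lie in $[\sqrt m/C,\sqrt m]$. By (S), we may round the special weights to integers. They then have $O(m)$ possible pairs of values.

On the good event, the probability of overlap at least $t$ is therefore at most
$$o(1)+Cm\sup P^*\Big(\Big|\sum_{i\le N}\xi_i\hat y_i\Big|\ge t\sqrt N\Big).$$
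Under $P^*$ all weights are fixed, and all labels, including the special ones, are i.i.d. The supremum is over weights satisfying (3) with the chosen constants. We list the special vertices first, which preserves (3) up to its constants. It suffices to bound the last probability by $n^Ce^{-cN}$.

**Step 2: a second moment bound.** Let $F_{ij}(\xi)$ be the edge probability and $\bar F_{ij}$ its average over labels. Let $L_\xi$ be the density of the graph given $\xi$, relative to independent edges with means $\bar F_{ij}$. Write $\bar E$ for expectation under that reference law. For independent label vectors $\xi,\xi'$, put $\tau=\xi\circ\xi'$. Then
$$\mathcal M:=\bar E[L_\xi L_{\xi'}]=\prod_{i<j}\big(1+d_{ij}(\xi)d_{ij}(\xi')\big),\qquad d_{ij}(\xi)=\frac{F_{ij}(\xi)-\bar F_{ij}}{\sqrt{\bar F_{ij}(1-\bar F_{ij})}} .$$

Fix the graph and $\hat y$, and let $\mathcal C=\{\xi:\sum_{i\le N}\xi_i\hat y_i\ge t\sqrt N\}$. Under any probability measure on $\mathcal C$, two independent draws satisfy $E\sum_{i\le N}\tau_i\ge t^2N$. As the $\tau_i$ are bounded, the event $\mathcal O=\{\sum_{i\le N}\tau_i\ge t^2N/2\}$ has probability at least $ct^2$. Thus
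$$ct^2\big(E_\xi[L_\xi1_{\mathcal C}]\big)^2\le E_{\xi,\xi'}[L_\xi L_{\xi'}1_{\mathcal O}].$$
Taking $\bar E$ gives $ct^2P^*(\xi\in\mathcal C)^2\le E[\mathcal M1_{\mathcal O}]$. The same holds for $-\hat y$.

Hoeffding's inequality gives $P(\mathcal O)\le e^{-cN}$. By Hölder's inequality, it remains to prove
$$E\mathcal M^{b}\le n^C\quad\text{for some } b>1. \tag{8}$$
The product converges absolutely, so by Fatou's lemma we may work with finitely many vertices.

**Step 3: expansion.** We use the Hanson–Wright bound in the form proved in [21]. If $X$ has independent, centered, bounded coordinates and $\|\Gamma\|\le c$, then
$$E\exp(X^\top\Gamma X-EX^\top\Gamma X)\le\exp(C\|\Gamma\|_F^2).$$

Expand $d_{ij}$ in the orthonormal basis $1,\xi_i,\xi_j,\xi_i\xi_j$. By (4), with $I$ and $\psi$ evaluated at $u_iu_j$,
$$d_{ij}=\big(\eta\sqrt I+O(\eta^2\sqrt\psi)\big)\xi_i\xi_j+O(\eta^2\sqrt\psi)(\xi_i+\xi_j).$$
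Therefore
$$\log\mathcal M\le\tfrac12\tau^\top K\tau+\mathcal R,\qquad K_{ij}=\eta^2I(u_iu_j)1\{i\ne j\}.$$
The remainder $\mathcal R$ consists of:

- a bounded number of symmetric, zero-diagonal bilinear forms in $\tau,\xi,\xi'$, with coefficients $O(\eta^3\psi)$;
- a linear form in $\tau$, whose $i$th coefficient is $O(\eta^4nu_i^\alpha)=O(1/i)$.

By (3), $\sum_{i,j}\psi(u_iu_j)^2=O(n^2\log n)$. So $\|K\|_F^2=O(\log n)$, and the bilinear forms have Frobenius norm $o(1)$. Polarization and the inequalities of Hanson–Wright, Hoeffding and Hölder give $Ee^{b\mathcal R}=O(1)$ for each fixed $b$.

**Step 4: the main form.** Let $K'$ be the restriction of $K$ to indices above $\log n$. For $i>\log n$, (3) and the bound $|xI'(x)|\le C\psi(x)$ give
$$\sum_{j>\log n}K_{ij}j^{-1/2}\le\eta^2\int_0^\infty\big(I+o(1)\psi\big)\big((n^2/it)^{1/\alpha}\big)t^{-1/2}dt=\big(v^2\Lambda+o(1)\big)i^{-1/2}.$$
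Schur's test yields $\|K'\|\le v^2\Lambda+o(1)$. The same test with $I\le C\psi$ yields $\|K\|=O(1)$.

Condition on the coordinates of $\tau$ up to $\log n$. The terms involving them consist of a constant $O(\log n)$ and a linear form with squared norm $O(\log n)$. Their exponential moments of each fixed order are thus $n^{O(1)}$.

Fix a small $\rho>0$. Let $K_1$ and $K_2$ be the spectral parts of $K'$ on $(\rho,\infty)$ and $[-\rho,\rho]$, so that $K'\preceq K_1+K_2$. Since $\operatorname{tr}K'=0$,
$$\operatorname{rank}K_1\le\|K\|_F^2/\rho^2,\qquad|\operatorname{tr}K_2|\le\|K\|_F^2/\rho .$$
For any fixed $b'$, choosing $\rho$ small enough and applying Hanson–Wright gives $E\exp(b'\tau^\top K_2\tau)\le n^C$.

Each $\tau_i$ is centered and lies in an interval of length $1/\min(p',1-p')$. It is thus sub-Gaussian with variance proxy $s^2=1/(4\min(p',1-p')^2)$. By hypothesis,
$$\limsup s^2\|K'\|\le4\max(p,1-p)^2\Lambda<1 .$$
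Write the exponential of a positive quadratic form as a Gaussian average of exponentials of linear forms. For some $b_0>1$ independent of $\rho$, this gives
$$E\exp\big(\tfrac{b_0}2\tau^\top K_1\tau\big)\le\det(1-b_0s^2K_1)^{-1/2}\le C^{\operatorname{rank}K_1}\le n^{C'}.$$
Choose $b\in(1,b_0)$, and then $\rho$ small enough for the remaining Hölder exponents. Combining the bounds proves (8). ∎

### A.5 Proofs of Corollary 2.4 and Proposition 2.5

*Corollary 2.4.* The function $F$ is the Gamma($r$) distribution function, and
$$J_r=\alpha\int_0^\infty \frac{x^{1-\alpha/2}F'(x)^2}{F(x)(1-F(x))}\,dx .$$
At $x=r+z\sqrt r$, we have $F(x)\to\Phi(z)$ and $\sqrt rF'(x)\to\phi(z)$. Fatou's lemma gives the inequality. The second assertion follows from Theorem 2.2(c) with cutoff $1$, and Theorem 2.2(a) with a large cutoff. ∎

*Proposition 2.5.* Let $N_{ij}$ be the interaction counts. Let $h$ be the most active vertex, and let $h'$ range over the next $\lceil\log m\rceil$ most active. By the power law for the propensities and Chernoff bounds, the following hold with probability tending to one:

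- these vertices have propensities at least $(\log m)^{-C}$, and each label occurs many times among them;
- every vertex $i$ in the proposition has $mf_i\ge c\varepsilon^{-2}m^\gamma$.

Chernoff bounds then give, uniformly over such $i\notin\{h,h'\}$,
$$\log\frac{N_{ih}}{N_{ih'}}=\log\frac{f_h}{f_{h'}}+\log\frac{1+\varepsilon\sigma_i\sigma_h}{1+\varepsilon\sigma_i\sigma_{h'}}+o(\varepsilon).$$
If $\sigma_h=\sigma_{h'}$, these values have range $o(\varepsilon)$. Otherwise they form two clusters of width $o(\varepsilon)$, one per block, whose centers are at least $4\varepsilon$ apart.

Choose $h'$ to maximize the range, and split the values at its midpoint. Assign $h$ to the upper cluster and $h'$ to the lower. This recovers all the stated labels up to a global sign. ∎
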